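\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Exact Multi--channel Solvers below the Cost of Nested Dissection for Three--dimensional Systems that Admit Marching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct solvers are obtained for non--singular systems with $n$ unknowns and a fixed stencil shape on a three--dimensional grid. One extreme coefficient of the stencil must be non--zero, except in $\Oh(n^{2/3})$ sparse rows. The coefficients are otherwise arbitrary. After a randomized set--up of $\Ot(n^{5/3})$ operations, without fast matrix multiplication, each exact solution takes $\Oh(n^{7/6})$ operations and storage. The corresponding costs of classical nested dissection are $n^2$ and $n^{4/3}$. If the coefficients are piecewise constant, with boundaries and interfaces of dimension two, the set--up drops to $\Ot(n^{4/3})$ and each solution to $\Oh(n\log n)$. The method rests on the fact that repeated marching sweeps form a shift--invariant system in the sweep number, even when there is no invariance in space. This system is inverted by a filter bank. The bounds count exact arithmetic operations, and marching is unstable in floating point. For integer data of polynomial size, the exact rational solution is obtained in $\Ot(n^{13/6})$ expected bit operations, or $\Ot(n^2)$ in the piecewise constant case.
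\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\IEEEPARstart{T}{he} subject of this paper is the cost of computing the exact solution of
\begin{equation}\label{eq:system}
Au=f\;,
\end{equation}
where $A\in\mathbb{C}^{n\times n}$ is non--singular and comes from a stencil on a grid in three or more dimensions. The coefficients may change from node to node. Neither symmetry, definiteness nor a bound on the condition number is assumed. A \emph{direct solver} consists of a \emph{set--up}, which depends only on $A$, and a \emph{solve}, which takes $f$ and returns $u$ with no error in exact arithmetic. The symbol $\Ot$ hides powers of $\log n$. The letter $\omega\in(2,3]$ denotes any exponent such that $k\times k$ matrices can be multiplied in $\Oh(k^\omega)$ operations.

The standard direct solver for this problem is nested dissection \cite{George,LRT}. In three dimensions its set--up takes $\Oh(n^2)$ operations, and its storage and solve take $\Oh(n^{4/3})$. No symmetric elimination order does better on a cubic grid \cite{LRT}. Fast matrix multiplication reduces the set--up to $\Ot(n^{2\omega/3})$ \cite{LRT,AY}, but the size of the factors is unchanged. Rank--structured solvers are often cheaper, but they are approximate and their cost depends on the tolerance and on the operator \cite{MO}. Exact solvers of nearly linear cost are available for constant or layered coefficients on a box \cite{BGN,TW,DZ}. Their extension to other shapes uses a dense capacitance matrix of order $n^{2/3}$ \cite{BDGG}, which brings back the cost $n^{4/3}$.

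Navarrete Michelini \cite{Nav} proposed to build direct solvers as perfect reconstruction filter banks. The system is split into several coarse channels whose aliasing errors cancel, with $\Oh(n\log n)$ as the target cost. That work leaves two obstacles. The splitting needs a \emph{harmonic aliasing pattern}, and few systems are known to have one other than the linear space invariant (LSI) systems. Also, the coarse stencils grow in more than one dimension, so the operation count does not carry over even to LSI systems. The question behind both obstacles is whether a filter bank can give a cheap exact solver for multi--dimensional systems that are not LSI.

This question is answered here under one structural assumption. All but $\Oh(n^{2/3})$ of the equations must have a non--zero coefficient at a fixed extreme point of the stencil, so that they can be solved one after another by \emph{marching}. The remaining equations are arbitrary sparse rows. The assumption holds for the seven--point Helmholtz operator with any variable wavenumber, and for seven--point diffusion operators with any positive conductances. Table \ref{tab:costs} shows the resulting costs, which are proved in Theorem \ref{thm:grid}. For arbitrary coefficients, the exponent of the solve falls from $4/3$ to $7/6$. For piecewise constant coefficients the cost $\Oh(n\log n)$ is reached, with curved interfaces and general boundary conditions. To our knowledge, no exact solve with exponent below $4/3$ was known for either class.

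\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Arithmetic operations for three--dimensional grid systems in the sense of Definition \ref{def:grid}. The set--up costs in the last two rows are expected values.}\label{tab:costs}
\centering
\begin{tabular}{lccc}
Method & Solve and storage & Set--up & Set--up with fast products\\ \hline
Nested dissection (local rows) & $\Oh(n^{4/3})$ & $\Oh(n^2)$ & $\Ot(n^{2\omega/3})$\\
This paper, variable coefficients & $\Oh(n^{7/6})$ & $\Ot(n^{5/3})$ & $\Ot(n^{2\omega/3})$\\
This paper, piecewise LSI & $\Oh(n\log n)$ & $\Ot(n^{4/3})$ & $\Ot(n^{4/3})$
\end{tabular}
\end{table}

The conceptual point is that the invariance needed by a filter bank does not have to be spatial. Marching reduces (\ref{eq:system}) to a dense system of order $n^{2/3}$. This system has $n^{4/3}$ entries, but one sweep through the grid multiplies it by a vector in $\Oh(n)$ operations. When the sweep is repeated, with input and output on a small coarse grid, the response is invariant under shifts of the \emph{sweep number}. It can therefore be split into independent channels. The balance is reached with about $n^{1/6}$ sweeps and $n^{1/6}$ channels of $n^{1/2}$ unknowns each.

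The construction joins three earlier lines of work. Marching is classical \cite{BR,Roache}. The closest result is that of Wang, Xu and Zhou \cite{WXZ}, who formulate it through zero forcing sets. For a matrix with $z$ non--zeros and $M$ free unknowns, their solve costs $\Oh(z+M^2)$, which is $n^{4/3}$ in three dimensions. Theorem \ref{thm:sparse} replaces $M^2$ by $M\sqrt{z+M\log 2M}$. The factorization of an inverse through block Krylov and block Hankel matrices is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{E06,E07}. Applied to $A$ itself it gives a solve of cost $\Ot(n^{3/2})$, which is worse than nested dissection. Finally, Ahmad \emph{et al.} \cite{Ahmad} advance a constant stencil by many time steps using FFTs, with a recursion near the boundary. Lemma \ref{lem:sweep} adapts their idea to interfaces of general shape. The contribution of this paper is to show that these tools can be combined to give the costs in Table \ref{tab:costs}, which none of them gives separately.

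Section \ref{sec:prelim} recalls marching and the inversion of block Hankel matrices. Section \ref{sec:grid} defines the class of systems and bounds the cost of a sweep. Section \ref{sec:bank} constructs the filter bank. Section \ref{sec:direct} contains the main results, and Section \ref{sec:example} applies them to Helmholtz's equation. Three technical proofs are left to the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

Cost means the number of exact operations in a field $\F$, and storage means the number of field elements kept after the set--up. The field is $\mathbb{C}$ except in Corollary \ref{cor:bits}. Roots of unity are available, so polynomials of degree $k$ are multiplied in $\Oh(k\log 2k)$ operations. This is their only use. All set--ups are of \emph{Las Vegas} type: they use random integers, their result is always correct, and their cost is bounded in expectation. All solves are deterministic.

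\subsection{Marching as a two--grid method}

\begin{defn}[Marching Order]
A \emph{marching order of defect $M\geq1$} for $A$ is a permutation of the rows and a permutation of the columns after which
\begin{equation}
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
\end{equation}
where $A_{11}$ is lower triangular of order $n-M$ with non--zero diagonal. The last $M$ unknowns are called \emph{free}. The \emph{core matrix} is $T=A_{22}-A_{21}A_{11}^{-1}A_{12}$, and a product of $T$ by a vector is called a \emph{sweep}.
\end{defn}

The free unknowns play the role of a coarse grid, with $T$ as its Galerkin matrix. The following fact is standard \cite{BR,WXZ}.

\begin{pro}\label{pro:march}
Let $A$ be non--singular, with $z$ non--zeros and a given marching order. Then $T$ is non--singular, a sweep costs $\Oh(z)$, and (\ref{eq:system}) is solved with $\Oh(z)$ operations and one product by $T^{-1}$.
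\end{pro}
\begin{IEEEproof}
In the marching order, $\det A=\det A_{11}\det T$. The solution is
\begin{equation}
u_2=T^{-1}\left(f_2-A_{21}A_{11}^{-1}f_1\right),\qquad u_1=A_{11}^{-1}\left(f_1-A_{12}u_2\right).
\end{equation}
Each product by $A_{11}^{-1}$, here or in a sweep, is a forward substitution.
\end{IEEEproof}

\subsection{Block filters}

Consider a block Hankel matrix $H=(\alpha_{i+j})_{0\leq i,j<m}$ with blocks of size $s\times s$, and put $\alpha_{2m-1}=0$. Let $e$ be the block column $(0,\ldots,0,I)$. Let $a$ and $a'$ be the block column and the block row with entries $\alpha_m,\ldots,\alpha_{2m-1}$. The inverse of $H$ is determined by the four block equations
\begin{equation}\label{eq:four}
Hq_1=e\;,\qquad Hq_2=-a\;,\qquad q_3H=e^T\;,\qquad q_4H=-a'\;.
\end{equation}

\begin{lem}[Labahn, Choi and Cabay / Eberly et al.]\label{lem:hankel}
Over any field, if $H$ is non--singular then (\ref{eq:four}) can be solved in $\Ot(ms^\omega)$ operations, and
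\begin{equation}\label{eq:hinv}
H^{-1}=X_1Y_1-X_2Y_2\;.
\end{equation}
Here $X_1,X_2$ are block Hankel, $Y_1,Y_2$ are block Toeplitz, and each of their blocks is $0$, $I$ or a prescribed block of $q_1,\ldots,q_4$.
\end{lem}

The formula is \cite[Theorem 3.1]{LCC}. It is restated in \cite[(A.2)--(A.4)]{E07}, and the cost is \cite[Proposition A.1]{E07}. The next observation will be used to certify the set--up.

\begin{lem}\label{lem:cert}
If (\ref{eq:four}) has a solution then $H$ is non--singular.
\end{lem}
\begin{IEEEproof}
Let the row vector $y=(y_0,\ldots,y_{m-1})$ satisfy $yH=0$. The first two equations give $y_{m-1}=0$ and $ya=0$. Put $y'=(0,y_0,\ldots,y_{m-2})$. Block $j$ of $y'H$ equals block $j+1$ of $yH$ if $j<m-1$, and equals $ya$ if $j=m-1$. Hence $y'H=0$, and so $y_{m-2}=0$. Repeating the argument gives $y=0$.
\end{IEEEproof}

Each factor in (\ref{eq:hinv}) is a shift--invariant filter in the block index, so it splits into channels.

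\begin{lem}\label{lem:channels}
Let $m\leq s$. After $\Oh(m^2s^2)$ operations, a block Hankel or block Toeplitz matrix with $m\times m$ blocks of order $s$ can be applied to any vector with $\Oh(ms^2)$ operations and storage. It can be applied to $s$ vectors in $\Oh(ms^\omega+m^2s^2)$ operations.
\end{lem}
\begin{IEEEproof}
Up to a reversal of the blocks, the result consists of $m$ coefficients of a product $P(\lambda)x(\lambda)$. Here $P$ is an $s\times s$ matrix polynomial of degree below $2m$, and $x$ is a vector polynomial of degree below $m$. The matrices $P(\lambda)$ at the $3m$ points $\lambda=0,\ldots,3m-1$ are stored, together with the Vandermonde matrix of these points and its inverse. Evaluation of $x$ and interpolation of the product cost $\Oh(m^2s)$. Each point is one \emph{channel}, and requires one product by an $s\times s$ matrix. For $s$ vectors, each channel is one matrix product.
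\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Grid Systems and Interfaces}\label{sec:grid}

Fix a dimension $d\geq3$ and a finite stencil shape $\Sigma\subset\Z^d$. It is assumed that $\Sigma$ has a \emph{leading offset} $v$, meaning that $v_1>k_1$ for all other $k\in\Sigma$. Equations and unknowns are indexed by a set $\Omega\subset\{0,\ldots,N-1\}^d$, where $N\geq 2$ is a power of two and $n=|\Omega|=\Theta(N^d)$.

\begin{defn}[Grid System]\label{def:grid}
A node $x\in\Omega$ is \emph{regular} if $x+\Sigma\subset\Omega$ and its equation is
\begin{equation}
\sum_{k\in\Sigma}a(x,k)\,u(x+k)=f(x)\qquad\mbox{with}\quad a(x,v)\neq0\;.
\end{equation}
The other nodes and their rows are \emph{exceptional}. A non--singular matrix $A$ is a \emph{grid system} if it has $\Oh(N^{d-1})$ exceptional rows, each with $\Oh(1)$ non--zeros in arbitrary positions.
\end{defn}

Exceptional rows cover the usual boundary conditions, including periodic ones.

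\begin{rmk}
Every stencil shape has a leading offset after the unimodular change of coordinates $x_1\mapsto x_1+bx_2+\cdots+b^{d-1}x_d$, with $b$ a large fixed integer. This changes $N$ by a constant factor. The actual restriction in Definition \ref{def:grid} is the condition $a(x,v)\neq0$.
\end{rmk}

Pair each regular row $x$ with the unknown $x+v$, and sort the pairs by $x_1$. Every other unknown in that row has a smaller first coordinate than $x+v$. This gives a marching order whose defect is the number $M=\Oh(N^{d-1})$ of exceptional rows. (If there are none, $A$ is triangular and there is nothing to prove.) The free nodes are the unpaired ones.

To describe a sweep, put $c(y,k)=-a(y-v,k)/a(y-v,v)$ when $y-v$ is regular, and $c(y,k)=0$ at all other $y\in\Z^d$. Let $\xi$ be a vector on the free nodes, extended by zero. Then $T\xi$ is obtained by applying the exceptional rows to the solution of
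\begin{equation}\label{eq:rec}
u(y)=\sum_{k\in\Sigma\setminus\{v\}}c(y,k)\,u(y-v+k)+\xi(y)\;,\qquad y\in\Z^d\;.
\end{equation}
This solution vanishes outside $\Omega$. A sweep only needs $u$ at the nodes that appear in exceptional rows, so it can skip regions where the coefficients do not vary.

\begin{defn}[Interface Dimension]\label{def:interface}
The \emph{interface} $\Gamma\subset\Z^d$ of a grid system consists of the free nodes, the nodes that appear in an exceptional row, and the nodes $y$ with $c(y,\cdot)\neq c(y',\cdot)$ for some $y'=y\pm e_j$, $2\leq j\leq d$. Let $\nu(h)$ be the number of \emph{dyadic cubes} $hp+[0,h)^d$, $p\in\Z^d$, that meet $\Gamma$. The system has \emph{interface dimension} at most $\delta\in[d-1,d]$ if
\begin{equation}
\nu(h)=\Oh\big((N/h)^\delta\big)\qquad\mbox{for } h=1,2,4,\ldots,N\;.
\end{equation}
It is \emph{piecewise LSI} if this holds with $\delta=d-1$.
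\end{defn}

Every grid system satisfies the condition with $\delta=d$. It is piecewise LSI whenever $\Gamma$ lies within a bounded distance of finitely many fixed compact Lipschitz hypersurfaces, scaled by $N$. Between these surfaces the coefficients may still depend on $x_1$. From now on the implied constants depend on $d$, $\Sigma$, $\delta$ and the constants in this section, but not on the values of the coefficients.

\begin{lem}\label{lem:sweep}
For a grid system of interface dimension at most $\delta$, put
\begin{equation}\label{eq:L}
L_\delta=\begin{cases}N^\delta&\mbox{if }\delta>d-1\;,\\ N^{d-1}\log^2N&\mbox{if }\delta=d-1\;.\end{cases}
\end{equation}
After a preparation of cost $\Ot(N^d)$, a sweep takes $\Oh(L_\delta)$ operations and storage.
\end{lem}

The proof is given in Appendix \ref{app:sweep}. For $\delta=d$, Proposition \ref{pro:march} is enough.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
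\section{Perfect Reconstruction without Aliasing Patterns}\label{sec:bank}

In this section $T$ is any non--singular matrix that can be applied quickly. Suppose first that its order is $M=ms$.

\begin{defn}[Sweep Filter Bank]
Let $C=\big(1/(i+j)\big)_{1\leq i,j\leq M}$, and let $D_0$, $D_1$, $D_2$ be diagonal matrices. Let the up--sampling matrix $U$ consist of the last $s$ columns of the identity. The \emph{sweep filter bank} of $T$ consists of
\begin{equation}
B=D_0\,C\,D_1\,T\,D_2\,C
\end{equation}
and of the interpolation, restriction and coarse matrices
\begin{equation}
K=\begin{bmatrix}U&BU&\cdots&B^{m-1}U\end{bmatrix},\qquad
R=\begin{bmatrix}U^T\\ \vdots\\U^TB^{m-1}\end{bmatrix},\qquad H=RBK\;.
\end{equation}
\end{defn}

Block $(i,j)$ of $H$ is $\alpha_{i+j}=U^TB^{i+j+1}U$. Thus $H$ is block Hankel for every $T$. This is the invariance that takes the place of a harmonic aliasing pattern.

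\begin{pro}[Eberly et al.]\label{pro:pr}
If $H$ is non--singular then so is $T$, and
\begin{equation}\label{eq:pr}
T^{-1}=D_2C\;K\,H^{-1}R\;D_0CD_1\;.
\end{equation}
\end{pro}
\begin{IEEEproof}
All the factors of $H$ are square, so they are all non--singular. Hence $B^{-1}=KH^{-1}R$, and the definition of $B$ gives (\ref{eq:pr}).
\end{IEEEproof}

The condition holds for almost every choice of the diagonal matrices.

\begin{lem}\label{lem:generic}
Let $T$ be non--singular, and let the characteristic of $\F$ be zero or greater than $2M$. Then $\det H$ is a non--zero polynomial of degree at most $6M^2$ in the diagonal entries of $D_0$, $D_1$ and $D_2$.
\end{lem}

This is a variant of \cite[Theorem 2.1]{E07} with a different projection and preconditioner. A proof is given in Appendix \ref{app:generic}. It remains to balance the number of sweeps against the size of the channels.

\begin{thm}\label{thm:core}
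Let $T$ be a non--singular matrix of order $M$ that can be applied in $\Oh(L)$ operations, where $L\geq M\log_2 2M$. After a set--up of cost $\Ot(ML)$, without fast matrix multiplication, each product by $T^{-1}$ takes $\Oh(M\sqrt L)$ operations and $\Oh(M\sqrt L)$ additional storage.
\end{thm}
\begin{IEEEproof}
If $L>M^2$, the matrix $T$ is formed with $M$ products and inverted in $\Oh(M^3)$ operations, and all the bounds hold. Otherwise put
\begin{equation}
s=\lceil\sqrt L\,\rceil\qquad\mbox{and}\qquad m=\lceil M/s\rceil\;,
\end{equation}
so that $m\leq s\leq M$ and $ms<2M$. The matrix $T$ is padded with an identity block, and $M$ now denotes $ms$. Since $C$ is a Hankel matrix, it is applied by one polynomial multiplication. A product by $B$ therefore costs $\Oh(L)$.

One trial of the set--up has four steps.
\begin{enumerate}
\item Draw the diagonal entries of $D_0,D_1,D_2$ independently and uniformly from $\{1,\ldots,12M^2\}$.
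\item Compute $\alpha_0,\ldots,\alpha_{2m-2}$. This takes $(2m-1)s$ products by $B$, or $\Oh(ML)$ operations.
\item Run the algorithm of Lemma \ref{lem:hankel} with $\omega=3$, at cost $\Ot(ms^3)=\Ot(ML)$. Reject the trial if the algorithm breaks down or exceeds its operation bound.
\item Check (\ref{eq:four}) by Lemma \ref{lem:channels}, at cost $\Oh(ms^3)$. Reject the trial if the check fails.
\end{enumerate}
By Lemma \ref{lem:generic} and the Schwartz--Zippel lemma \cite{GG}, $H$ is non--singular with probability at least $1/2$. The expected number of trials is thus bounded. By Lemma \ref{lem:cert}, an accepted trial has non--singular $H$, so (\ref{eq:hinv}) and (\ref{eq:pr}) hold. The channels of the four factors in (\ref{eq:hinv}) are then prepared in $\Oh(M^2)$ operations.

The solve evaluates (\ref{eq:pr}). A product by $R$ takes $m-1$ products by $B$. So does a product by $K$, using Horner's rule
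\begin{equation}
Ky=Uy_0+B\big(Uy_1+B(Uy_2+\cdots)\big)\;.
\end{equation}
A product by $H^{-1}$ takes $\Oh(ms^2)$ operations and storage, by Lemma \ref{lem:channels}. The total is $\Oh(mL+ms^2)=\Oh(M\sqrt L)$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Direct Multi--channel Methods}\label{sec:direct}

\subsection{Exact solvers}

The solver applies the filter bank to the core matrix. Its steps are listed in Table \ref{tab:alg}.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Direct multi--channel solve for a matrix with $z$ non--zeros, defect $M\approx ms$ and sweeps of cost $\Oh(L)$.}\label{tab:alg}
\centering
\begin{tabular}{llc}
Step & Task & Operations\\ \hline
March & $g=D_0CD_1\,(f_2-A_{21}A_{11}^{-1}f_1)$ & $\Oh(z+L)$\\
Restrict & $r_j=U^TB^jg$ for $j=0,\ldots,m-1$ & $\Oh(mL)$\\
Filter & $y=(X_1Y_1-X_2Y_2)\,r$, with $3m$ channels per factor & $\Oh(ms^2)$\\
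Interpolate & $u_2=D_2C\sum_jB^jUy_j$ & $\Oh(mL)$\\
March & $u_1=A_{11}^{-1}(f_1-A_{12}u_2)$ & $\Oh(z)$
\end{tabular}
\end{table}

\begin{thm}\label{thm:sparse}
Let $A$ be non--singular, with $z$ non--zeros and a given marching order of defect $M$. Put $L=z+M\log_2 2M$. Then $A$ has a direct solver with set--up cost $\Ot(Mz)$, and with solve cost and storage $\Oh(z+M\sqrt L)$.
\end{thm}
\begin{IEEEproof}
Combine Proposition \ref{pro:march} with Theorem \ref{thm:core}, and note that $M\leq n\leq z$.
\end{IEEEproof}

For grid systems the cheaper sweep of Lemma \ref{lem:sweep} can be used. This gives the main result.

\begin{thm}\label{thm:grid}
Let $A$ be a grid system in dimension $d\geq3$, with interface dimension at most $\delta$. Then $A$ has a direct solver with solve cost and storage
\begin{equation}
\Oh\big(N^{d-1}\sqrt{L_\delta}\big)\;.
\end{equation}
The set--up costs $\Ot(N^{d-1+\delta})$ without fast matrix multiplication. It can also be done in $\Ot(N^{(d-1)\omega})$ operations. In particular, for $d=3$:
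\begin{enumerate}
\item every grid system has solve cost and storage $\Oh(n^{7/6})$, after a set--up of cost $\Ot(n^{\min\{5,2\omega\}/3})$;
\item every piecewise LSI grid system has solve cost and storage $\Oh(n\log n)$, after a set--up of cost $\Ot(n^{4/3})$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The marching order of Section \ref{sec:grid} has defect $M=\Oh(N^{d-1})$, and $M\log2M=\Oh(L_\delta)$. By Lemma \ref{lem:sweep}, Theorem \ref{thm:core} applies to the core matrix with $L$ a constant multiple of $L_\delta$. The first and last steps of Table \ref{tab:alg}, and the storage of $A$, add $\Oh(N^d)$. This term is absorbed because $\sqrt{L_\delta}\geq N$ when $d\geq3$. The set--up costs $\Ot(N^d+ML_\delta)=\Ot(N^{d-1+\delta})$. The second bound on the set--up is proved in Appendix \ref{app:fast}. The two special cases are $\delta=3$ and $\delta=2$.
\end{IEEEproof}

For arbitrary coefficients in dimension $d$, the exponent of $n$ in the solve is $1+\frac{d-2}{2d}$, while that of nested dissection is $1+\frac{d-2}{d}$. The excess over linear cost is halved in every dimension $d\geq3$.

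\begin{rmk}
On a cube, the exceptional rows of a piecewise LSI system may involve only free unknowns. Then $A_{21}=0$, and $T=A_{22}$ is an arbitrary non--singular matrix of order $\Theta(n^{2/3})$ with $\Oh(1)$ non--zeros per row. A total cost $\Oh(n^{4/3-\eta})$, $\eta>0$, in the second case of Theorem \ref{thm:grid} would therefore improve Wiedemann's quadratic bound for such matrices \cite{Wiedemann}.
\end{rmk}

\subsection{Integer systems}

The savings do not depend on counting operations on long numbers at unit cost. They remain when every bit operation is counted.

\begin{cor}\label{cor:bits}
Let $A$ be a three--dimensional grid system, and let the entries of $A$ and $f$ be integers of absolute value $n^{\Oh(1)}$. A Las Vegas algorithm computes the exact rational solution of (\ref{eq:system}) in $\Ot(n^{13/6})$ expected bit operations, including the set--up. If $A$ is piecewise LSI, the bound is $\Ot(n^2)$.
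\end{cor}
\begin{IEEEproof}
Take a random prime $p\in[n^b,2n^b]$. The constant $b\geq2$ is chosen so that $p$ exceeds $48M^2$ and the absolute values of all entries of $A$. The leading coefficients stay non--zero modulo $p$, and the interface does not grow. By Hadamard's inequality, $\det A$ has $\Oh(n\log n)$ bits. Hence $p$ divides $\det A$ with probability $o(1)$.

The proofs above hold over $\F_p$. Indeed, Lemma \ref{lem:generic} applies to the padded matrix, and the evaluation points and the sample values remain distinct. Polynomial multiplication costs at most an extra factor $\Oh(\log\log n)$ \cite{GG}. A new prime is drawn in each trial of the set--up. A trial is accepted with probability at least $1/2-o(1)$, and acceptance certifies that $A$ is invertible modulo $p$.

Now use Dixon's lifting \cite{Dixon}. Starting from $f^{(0)}=f$, compute
\begin{equation}
u^{(j)}=A^{-1}f^{(j)}\bmod p\;,\qquad f^{(j+1)}=\big(f^{(j)}-Au^{(j)}\big)/p\;.
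\end{equation}
The entries of these vectors have $\Oh(\log n)$ bits, and $\sum_{j<J}p^ju^{(j)}\equiv A^{-1}f$ modulo $p^J$. By Cramer's rule, the numerators and denominators of $A^{-1}f$ have $\Oh(n\log n)$ bits. Thus $J=\Oh(n)$ steps determine them, and rational reconstruction recovers each component in $\Ot(n)$ bit operations \cite{GG}. The bounds follow from $\Oh(n)$ solves at the costs of Theorem \ref{thm:grid}.
\end{IEEEproof}

For comparison, lifting costs $\Ot(n^{7/3})$ with nested dissection factors and $\Ot(n^{5/2})$ with the general sparse method of \cite{E07}. High--order lifting costs $\Ot(n^\omega)$ \cite{Storjohann}, which is larger than $n^{13/6}$ even with the recently announced exponent $9/4$ \cite{OpenAI}. The bound $\Ot(n^2)$ matches Hadamard's bound on the length of the output, up to logarithms.

\subsection{Systems that do not admit marching}

If leading coefficients vanish, or the mesh is unstructured, Theorem \ref{thm:grid} does not apply. The same costs can still be obtained for a matrix arbitrarily close to $A$.

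A \emph{dissection tree} for the graph of $A$ is built by removing $\Oh(k^{2/3})$ nodes from each current subgraph of $k$ nodes. The rest must split into mutually non--adjacent parts of at most $\beta k$ nodes, with $\beta<1$ fixed. The recursion stops at parts of bounded size. Well--shaped three--dimensional meshes have such trees \cite{MTTV}.

\begin{cor}\label{cor:mesh}
Let $A\in\mathbb{C}^{n\times n}$ be non--singular, with $\Oh(n)$ non--zeros and a given dissection tree. There is a matrix $S$ with $\|S\|_2\leq1$ such that, for all but finitely many $\varepsilon$, the matrix $A+\varepsilon S$ has a direct solver with set--up cost $\Ot(n^{5/3})$, and solve cost and storage $\Oh(n^{7/6})$. These bounds do not depend on $\varepsilon$.
\end{cor}
\begin{IEEEproof}
Number the nodes recursively, with each separator after its parts. Let node $j>t$ be adjacent to a node $i\leq t$. The subtree rooted at the separator or leaf that contains $j$ also contains $i$. Its nodes form an interval, so it contains $t$. Hence $j$ belongs to a separator or leaf on the path from the root to $t$. The sizes along this path add up to at most $W=\Oh(n^{2/3})$.

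The first $t$ rows therefore involve at most $t+W$ unknowns. Renumber the columns in order of first appearance, so that row $t$ vanishes beyond column $t+W$. Let $S$ have ones at the positions $(t,t+W+1)$, $t\leq n-W-1$, and zeros elsewhere. For $\varepsilon\neq0$, these positions form the diagonal of a non--singular triangular submatrix of $A+\varepsilon S$. This is a marching order of defect at most $W+1$. The polynomial $\det(A+\varepsilon S)$ is non--zero at $\varepsilon=0$, so it has finitely many roots. Away from them Theorem \ref{thm:sparse} applies.
\end{IEEEproof}

Thus any positive backward error is reached at an arithmetic cost that is independent of the error and of the condition number. This is weaker than an exact solver for $A$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}\label{sec:example}

Consider Helmholtz's equation on a periodic cube of side $N\geq4$, with unit step and a variable wavenumber $\kappa$:
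\begin{equation}
\big(6-\kappa(x)^2\big)u(x)-\sum_{j=1}^3\big(u(x+e_j)+u(x-e_j)\big)=f(x)\;.
\end{equation}
The matrix is assumed to be non--singular. Write it as $A=D-E$, with $D$ diagonal and $E$ the adjacency matrix. For the chessboard partition, the mirror matrix of \cite{Nav} is $A^\star=D+E$. A harmonic aliasing pattern forces $A$ and $A^\star$ to have common eigenvectors \cite[Proposition 2]{Nav}, and hence to commute. Since $AA^\star-A^\star A=2(DE-ED)$, this partition has no such pattern unless $\kappa^2$ is constant.

On the other hand, $A$ is a grid system for every $\kappa$. The leading offset is $v=e_1$, its coefficient is $-1$, and the exceptional nodes are the at most $6N^2$ nodes on the faces. For arbitrary $\kappa$ the solver uses $\Oh(N^{1/2})$ sweeps of cost $\Oh(N^3)$, and $\Oh(N^{1/2})$ channels of order $\Oh(N^{3/2})$. Both parts cost $\Oh(N^{7/2})$, at any frequency.

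Now let $\kappa$ take one value inside a Lipschitz body and another outside. The interface lies within a bounded distance of the surface of the body and the faces of the cube, so the system is piecewise LSI. The solver uses $\Oh(N/\log N)$ sweeps of cost $\Oh(N^2\log^2N)$, and $\Oh(N/\log N)$ channels of order $\Oh(N\log N)$. The total is $\Oh(N^3\log N)$, and the whole grid is marched only twice.

The example also shows the numerical limitation of the method. For $\kappa=0$, the mode with transverse frequency $(\pi,\pi)$ is marched by $u_{t+1}=10u_t-u_{t-1}$. It grows by a factor $5+\sqrt{24}$ per layer, so about one decimal digit can be lost at each layer. The algorithms should not be run in fixed--precision floating point. Modular arithmetic, as in Corollary \ref{cor:bits}, is not affected.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

A filter bank in the sweep number gives exact solvers for systems with no spatial invariance. For three--dimensional grid systems with a non--vanishing leading coefficient, the solve and the storage fall from $n^{4/3}$ to $n^{7/6}$. For piecewise LSI systems they fall to $n\log n$, after a set--up of cost $\Ot(n^{4/3})$.

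Three questions remain open. The first is whether an exponent below $4/3$ is possible for exact solutions when the leading coefficients vanish, since Corollary \ref{cor:mesh} only treats nearby matrices. The second is whether $7/6$ can be lowered for arbitrary coefficients. The third, and the most relevant in practice, is whether these costs can be reached by a numerically stable method.

\appendices

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}
\begin{IEEEproof}
Write $y=(t,x)$ with $x\in\Z^{d-1}$. Distances are measured in the maximum norm. Let $\rho\geq1$ be an integer with $\|v-k\|\leq\rho$ for all $k\in\Sigma$, and put
\begin{equation}
w_t(x)=\big(u(t-1,x),\ldots,u(t-\rho,x)\big)\;.
\end{equation}
Then $w_0=0$. By (\ref{eq:rec}), $w_{t+1}(x)$ is a linear function of $\xi(t,x)$ and of the values of $w_t$ within distance $\rho$ of $x$. This function is determined by $c((t,x),\cdot)$.

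For an interval $J$, let $\Gamma_J$ be the set of $x$ such that $(\tau,x)\in\Gamma$ for some $\tau\in J$. Let $\Gamma_J[r]$ be the set of points within distance $r$ of $\Gamma_J$. An \emph{$h$--tile} is a dyadic cube of side $h$ in $\Z^{d-1}$.

\emph{Far step.} Let $J=[t,t+h)$, and let $X$ be a finite set disjoint from $\Gamma_J[\rho h]$. The claim is that $w_{t+h}$ on $X$ can be computed from the values of $w_t$ within distance $\rho h$ of $X$, with $\Oh(h^{d-1}\log2h)$ operations for each $h$--tile that meets $X$.

For $x\in X$, the ball $Q_x$ of radius $\rho h$ around $x$ contains no point of $\Gamma_J$. Hence, for each $\tau\in J$, the input $\xi(\tau,\cdot)$ vanishes on $Q_x$ and the coefficients $c((\tau,\cdot),\cdot)$ are constant on $Q_x$. All the values on which $w_{t+h}(x)$ depends during $J$ lie over $Q_x$. Therefore $w_{t+h}(x)=(\phi*w_t)(x)$, where $\phi$ is the composition of $h$ one--step convolution kernels. It has radius at most $\rho h$, and its values are $\rho\times\rho$ matrices.

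If $x'\in X$ lies in the same tile as $x$, then $x'\in Q_x$, so both points have the same kernel. One convolution on a window of side $(2\rho+1)h$ thus serves the whole tile. Unknown values of $w_t$ in the window are replaced by zero, which does not change the result on $X$. By Kronecker substitution, the convolution reduces to $\rho^2$ products of polynomials of degree $\Oh(h^{d-1})$. This proves the claim.

\emph{Recursion.} For a dyadic interval $J=[t,t+h)$, define a procedure $\mathtt{Advance}(J)$. It receives $w_t$ on $\Gamma_J[2\rho h]$. It returns $w_{t+h}$ on $\Gamma_J[\rho h]$, and records $u$ at the nodes of $\Gamma$ whose first coordinate is in $J$. If $\Gamma_J$ is empty it does nothing. If $h=1$ it applies (\ref{eq:rec}) directly. If $h=2g$, let $J'$ and $J''$ be the two halves of $J$, and proceed as follows.
\begin{enumerate}
\item Call $\mathtt{Advance}(J')$. Its input is available because $w_t$ is known on $\Gamma_J[4\rho g]$.
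\item Apply the far step over $J'$ to $\Gamma_J[3\rho g]\setminus\Gamma_{J'}[\rho g]$. This uses $w_t$ only on $\Gamma_J[4\rho g]$. Now $w_{t+g}$ is known on $\Gamma_J[3\rho g]$.
\item Call $\mathtt{Advance}(J'')$. It needs $w_{t+g}$ on $\Gamma_{J''}[2\rho g]$, which is available.
\item Apply the far step over $J''$ to $\Gamma_J[2\rho g]\setminus\Gamma_{J''}[\rho g]$. This uses $w_{t+g}$ only on $\Gamma_J[3\rho g]$. Now $w_{t+h}$ is known on $\Gamma_J[\rho h]$.
\end{enumerate}
The procedure is correct by induction on $h$. The call $\mathtt{Advance}([0,N))$ gives $u$ on $\Gamma$, and $T\xi$ follows with $\Oh(M)$ further operations.

\emph{Cost.} Let $\nu_J$ be the number of $h$--tiles that meet $\Gamma_J$. The sets in steps 2 and 4 meet $\Oh(\nu_J)$ of the $g$--tiles. Apart from its recursive calls, $\mathtt{Advance}(J)$ thus costs $\Oh(\nu_Jh^{d-1}\log2h)$, and the same bound holds for $h=1$. The numbers $\nu_J$ for the intervals of length $h$ add up to $\nu(h)$. The total cost is at most a constant times
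\begin{equation}
\sum_{h=1,2,4,\ldots,N}\nu(h)\,h^{d-1}\log2h=\Oh\Big(N^\delta\sum_hh^{d-1-\delta}\log2h\Big)=\Oh(L_\delta)\;.
\end{equation}
The sets and kernels do not depend on $\xi$. The interface is found by one pass over the grid. Each kernel has $\Oh(h^{d-1})$ entries, and a balanced product tree computes it in $\Ot(h^{d-1})$ operations. The preparation therefore costs $\Ot(N^d+L_\delta)=\Ot(N^d)$, and the storage is $\Oh(L_\delta)$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}
\begin{IEEEproof}
Each entry of $H$ has degree at most $3(2m-1)$, which gives the bound on the degree.

Put $G=CD_1TD_2C$, with indeterminates on the diagonals of $D_1$ and $D_2$. For index sets $I$ and $J$ of size $k$, the Cauchy--Binet formula gives
\begin{equation}
\det G_{I,J}=\sum_{|P|=|Q|=k}\det C_{I,P}\,\det T_{P,Q}\,\det C_{Q,J}\prod_{i\in P}(D_1)_{ii}\prod_{j\in Q}(D_2)_{jj}\;.
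\end{equation}
The monomials in this sum are distinct. All minors of the Cauchy matrix $C$ are non--zero, by the assumption on the characteristic. Some $k\times k$ minor of $T$ is non--zero. Hence every minor of $G$ is non--zero in the field $\mathbb{E}$ of rational functions of these indeterminates.

It is enough to show that $H$ is non--singular for one choice of $D_0$ over an extension field. Take
\begin{equation}
D_0=\mathrm{diag}(\theta I_s,\theta^2I_s,\ldots,\theta^mI_s)
\end{equation}
over the field of formal Laurent series $\mathbb{E}((\theta))$. Let $\mathcal{K}_j$ be the span of the columns of $U,BU,\ldots,B^{j-1}U$. Let $E_j$ consist of the first $js$ columns of the identity. The claim is that, for $1\leq j\leq m$, the space $\mathcal{K}_j$ contains the columns of a matrix
\begin{equation}
V_j=\begin{bmatrix}E_{j-1}&U\end{bmatrix}+O(\theta)\;,
\end{equation}
where $O(\theta)$ denotes a matrix with entries in $\theta\,\mathbb{E}[[\theta]]$.

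For $j=1$ take $V_1=U$. Suppose the claim holds for some $j<m$. Split after the first $js$ rows:
\begin{equation}
GV_j=\begin{bmatrix}Y\\Z\end{bmatrix},\qquad D_0=\begin{bmatrix}D'&\\&D''\end{bmatrix}.
\end{equation}
At $\theta=0$, the matrix $Y$ is a square submatrix of $G$. It is therefore invertible over $\mathbb{E}[[\theta]]$. The diagonal of $D'$ has exponents at most $j$, and that of $D''$ has exponents at least $j+1$. Since $B=D_0G$,
\begin{equation}
BV_j\,Y^{-1}(D')^{-1}=\begin{bmatrix}I\\D''ZY^{-1}(D')^{-1}\end{bmatrix}=E_j+O(\theta)\;.
\end{equation}
These columns lie in $B\mathcal{K}_j\subset\mathcal{K}_{j+1}$. Appending $U$ gives $V_{j+1}$ and proves the claim.

The matrix $V_m=I+O(\theta)$ is non--singular, and hence so is $K$. The same argument applies to $\widehat B=D_0G^T$, because all minors of $G^T$ are non--zero. From $B^T=D_0^{-1}\widehat BD_0$ and $D_0U=\theta^mU$ it follows that
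\begin{equation}
R^T=\theta^mD_0^{-1}\begin{bmatrix}U&\widehat BU&\cdots&\widehat B^{m-1}U\end{bmatrix},
\end{equation}
so $R$ is non--singular. Finally $B$ is non--singular, and therefore so is $H=RBK$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the Second Set--up Bound in Theorem \ref{thm:grid}}\label{app:fast}
\begin{IEEEproof}
The core matrix is first formed explicitly by a dissection of the recurrence (\ref{eq:rec}). Let $\rho$ be as in Appendix \ref{app:sweep}. Let $\Gamma_0$ consist of the free nodes and the nodes that appear in exceptional rows, so that $|\Gamma_0|=\Oh(N^{d-1})$.

Consider a dyadic cube $Q\subset[0,N)^d$ of side $h$. Its \emph{inputs} are the values of $\xi$ at the free nodes of $Q$, and the values of $u$ outside $Q$ within distance $\rho$ of it. Its \emph{outputs} are the values of $u$ at the nodes of $Q$ that lie in $\Gamma_0$ or within distance $\rho$ of the complement of $Q$. There are $\Oh(k_Q)$ inputs and outputs, where $k_Q=h^{d-1}+|\Gamma_0\cap Q|$. By (\ref{eq:rec}), a matrix $\Phi_Q$ maps the inputs to the outputs.

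Every input of a child of $Q$ is an input of $Q$ or an output of another child. Every output of $Q$ is an output of a child. When the outputs of the children are sorted by first coordinate, they satisfy a unit triangular system of order $\Oh(k_Q)$, whose right--hand side is linear in the inputs of $Q$. Hence $\Phi_Q$ is obtained from the matrices of the children in $\Oh(k_Q^\omega)$ operations. All the cubes of side $h$ together cost
\begin{equation}
\Oh\big((N/h)^dh^{(d-1)\omega}+|\Gamma_0|^\omega\big)=\Oh\big(N^{(d-1)\omega}\big)\;,
\end{equation}
because $(d-1)\omega\geq d$. There are $\Oh(\log N)$ levels. Since $u$ vanishes outside the largest cube, the matrix of that cube gives $T$.

If $L>M^2$ in the proof of Theorem \ref{thm:core}, the matrix $T$ is inverted in $\Oh(M^\omega)$ operations. Otherwise $B$ is formed explicitly. The blocks $B^jU$, $j<2m$, are computed by repeated squaring as in \cite{KG}: multiplying the first $2^i$ blocks by $B^{2^i}$ gives the next $2^i$. This takes $\Oh(\log2m)$ products of matrices of order $\Oh(M)$. The remaining steps cost $\Ot(ms^\omega+M^2)=\Ot(M^\omega)$, by Lemmas \ref{lem:hankel} and \ref{lem:channels}. The dense matrices $T$, $B^{2^i}$, $B^jU$ and $\Phi_Q$ are discarded after the set--up, and the solve is unchanged.
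\end{IEEEproof}

\end{document}
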